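\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\xs}{x_{\LL}^{\star}}
\newcommand{\me}{\mu_{\epsilon}}

\begin{document}
\title{A Short Convergence Proof for\\ Trust-Based Resilient Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the method of Yemini, Nedi\'c, Goldsmith, and Gil for distributed optimization among malicious agents. Their main theorem states that the legitimate agents converge to the true optimal point with mean squared error $O(1/T)$, and that the attack adds only an $O(1/T^2)$ term whose coefficient decays exponentially with the length of an initial observation window. We give a short, self-contained proof under the same assumptions and with smaller constants. It consists of one deterministic inequality for the squared distance to the optimal point and one moment bound for the last misclassification time. The disagreement between the agents is never tracked over time. The same two steps give convergence almost surely and in every mean, as well as a rate along each sample path.
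\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize the sum of their local costs by alternating gradient steps with averaging over a network. A malicious agent can exploit the averaging to steer the others to a wrong point. Cyberphysical systems offer a defense, since physical measurements of a transmission carry noisy evidence about whether its sender can be trusted.

Yemini, Nedi\'c, Goldsmith, and Gil \cite{YNGG} proposed a projected gradient method in which each agent accumulates this evidence and averages only with the neighbors it currently trusts. For any finite number of malicious agents, their main theorem \cite[Theorem 5]{YNGG} gives 1) \emph{convergence to the optimal point} in mean square, and 2) \emph{an explicit $O(1/T)$ bound} on the mean squared error.

Their proof compares each update with the one that correct weights would have produced. It bounds the moments of the difference, estimates two moments of the disagreement in a randomly perturbed consensus process, expands the squared error into six terms, and sums the resulting series. We show that these steps can be omitted. After the last misclassification, disagreement of size $s$ harms a gradient step of size $\gamma$ by at most a multiple of $\gamma s$. The averaging in the \emph{same iteration} lowers the squared error by a multiple of $s^2$. The net loss is therefore $O(\gamma^2)$, whatever the value of $s$. Before the last misclassification, it suffices to know that the iterates are bounded.

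\subsection{Related work}
The exponential bound on misclassification and the almost sure finiteness of the last misclassification time come from \cite{TRO,YNGG}. Day{\i} et al.\ \cite{Dayi} use the same trust model to obtain geometric rates for a different algorithm, based on gradient tracking. We know of no proof of \cite[Theorem 5]{YNGG} other than the original one.

Without malicious agents, the method is the distributed projected gradient method of \cite{NOP}. The closest analysis to ours is that of Choi and Kim \cite{CK}, who treat the variant with gradients evaluated before averaging. They also follow the total squared distance to the optimal point, and they explain their argument by a recursion of the same shape as \eqref{eq:step} below. Their proof uses two coupled inequalities, a separate consensus theorem, and an upper bound on the stepsize in terms of the smoothness constant. Wu et al.\ \cite[Lemmas 3.1 and 3.8]{Wu} obtain an $O(1/T)$ rate with stochastic subgradients, after first bounding the consensus error under a regularity condition on the stepsizes. Both works need only the sum of the costs to be strongly convex, whereas we use the strong convexity of each cost, as \cite{YNGG} does. Larsson and Michelusi \cite{LM} simplify the analysis for smooth costs by proving contraction to a fixed point and then bounding its distance from the optimum.

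We borrow three further ideas. The decrease of the sample variance under averaging is a standard tool \cite{NOOT}. Absorbing a term that is linear in an infeasibility into the quadratic progress of a feasibility step is familiar from random constraint projection methods \cite{Nedic,WB}; here agreement plays the role of the constraint. The telescoping with weights $k(k+1)$ is from \cite{LSB}, and it is also used in \cite{YNGG}.

\subsection{Paper contribution}
1)~We prove \cite[Theorem 5]{YNGG} in full from two short lemmas, with no separate consensus estimate. Beyond elementary linear algebra, convexity, and integration, we use only Hoeffding's inequality.
2)~The same lemmas give the almost sure and $r$th mean convergence of \cite[Theorems 2 and 3]{YNGG}.
3)~The resulting rate holds along each sample path, has smaller constants, and does not involve the Lipschitz constant of the gradients.

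\subsection{Paper organization}
Sections \ref{sec:problem} and \ref{sec:algorithm} recall the model and the algorithm. Section \ref{sec:learning} bounds the last misclassification time. Section \ref{sec:asymptotic} proves the one-step inequality and convergence, Section \ref{sec:finite} proves the rate, and Section \ref{sec:conclusions} concludes. The Appendix, which the proofs do not use, corrects the other rate bound of \cite{YNGG}, namely its Theorem 4.

\section{Problem Formulation}\label{sec:problem}
The model is that of \cite{YNGG}. The agents are the nodes of a finite simple undirected graph, and $\NN_i$ is the set of neighbors of agent $i$. They are divided into a set $\LL$ of legitimate agents and a set $\MM$ of malicious agents. The legitimate agents do not know this division. They seek
\begin{equation}
\xs=\arg\min_{x\in\XX}f_{\LL}(x),\qquad f_{\LL}(x)\triangleq\frac{1}{|\LL|}\sum_{i\in\LL}f_i(x),\qquad \XX\subset\mathbb{R}^d.
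\end{equation}

\paragraph*{Notation}
We write $\Pi_{\XX}$ for the Euclidean projection onto $\XX$ and $\mathbf{1}_A$ for the indicator of an event $A$. For tuples $\mathbf{u}=(u_i)_{i\in\LL}$ and $\mathbf{v}=(v_i)_{i\in\LL}$ of vectors in $\mathbb{R}^d$, let
\[
\langle\mathbf{u},\mathbf{v}\rangle\triangleq\frac{1}{|\LL|}\sum_{i\in\LL}u_i^{\top}v_i,\qquad \|\mathbf{u}\|^2\triangleq\langle\mathbf{u},\mathbf{u}\rangle.
\]
A vector $z\in\mathbb{R}^d$ is identified with the constant tuple $(z,\dots,z)$, whose norm is the Euclidean norm of $z$.

\subsection{Trust observations}
At each time $t\geq0$, agent $i\in\LL$ observes a random trust value $\alpha_{ij}(t)\in[0,1]$ for each $j\in\NN_i$.

\begin{assumption}\label{as:trust}
The observations $\alpha_{ij}(t)$ are independent. There are constants $E_{\LL}>0>E_{\MM}$ such that $\Ex[\alpha_{ij}(t)]-\frac12$ equals $E_{\LL}$ if $j\in\LL$ and $E_{\MM}$ if $j\in\MM$.
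\end{assumption}

\subsection{Assumptions on the graph, costs, and stepsizes}
\begin{assumption}\label{as:graph}
The set $\LL$ is nonempty and induces a connected subgraph.
\end{assumption}
\begin{assumption}\label{as:set}
The set $\XX$ is nonempty, compact, and convex, and $\|x\|\leq\eta$ for all $x\in\XX$.
\end{assumption}
\begin{assumption}\label{as:cost}
On $\XX$, each $f_i$, $i\in\LL$, is $\mu$-strongly convex with $\mu>0$, and its gradient is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:step}
The stepsizes $\gamma(k)\geq0$, $k\geq0$, are nonincreasing, with $\sum_k\gamma(k)=\infty$ and $\sum_k\gamma^2(k)<\infty$.
\end{assumption}
We fix any $G$ such that $\|\nabla f_i(x)\|\leq G$ for all $i\in\LL$ and $x\in\XX$. One exists by compactness.

\section{Algorithm}\label{sec:algorithm}
\subsection{The update rule}
The algorithm of \cite{YNGG} has an integer parameter $T_0\geq0$, the length of the initial observation window. Agent $i\in\LL$ forms
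\[
\beta_{ij}(t)\triangleq\sum_{k=0}^{t-1}\Big(\alpha_{ij}(k)-\frac12\Big),\qquad
\NN_i(t)\triangleq\{j\in\NN_i:\beta_{ij}(t)\geq0\},\qquad d_i(t)\triangleq|\NN_i(t)|+1.
\]
It receives a pair $(x_j(t),d_j(t))$ from each $j\in\NN_i$ and sets
\[
w_{ij}(t)=\frac{\mathbf{1}_{\{t\geq T_0\}}\mathbf{1}_{\{j\in\NN_i(t)\}}}{2\max\{d_i(t),d_j(t)\}},\qquad
w_{ii}(t)=1-\sum_{j\in\NN_i}w_{ij}(t).
\]
Starting from any $x_i(0)\in\XX$, and with $\gamma(k)=0$ for $k<0$, it updates
\begin{equation}\label{eq:update}
\begin{aligned}
c_i(t)&=w_{ii}(t)x_i(t)+\sum_{j\in\NN_i}w_{ij}(t)x_j(t),\\
x_i(t+1)&=\Pi_{\XX}\big(c_i(t)-\gamma(t-T_0)\nabla f_i(c_i(t))\big).
\end{aligned}
\end{equation}
A malicious agent $j$ may send arbitrary random values $x_j(t)\in\XX$ and $d_j(t)$, which may differ between recipients. The weights of each $i\in\LL$ are nonnegative and sum to one, so $c_i(t)\in\XX$. The only error that we follow is
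\begin{equation}\label{eq:V}
V_k\triangleq\frac{1}{|\LL|}\sum_{i\in\LL}\|x_i(T_0+k)-\xs\|^2\leq4\eta^2,\qquad k\geq0.
\end{equation}

\subsection{The nominal weight matrix}
Let $\EE(t)$ be the event of a misclassification at time $t$, meaning that $\NN_i(t)\neq\NN_i\cap\LL$ for some $i\in\LL$. If $t\geq T_0$ and $\EE(t)$ does not occur, the malicious agents receive zero weight, and $(w_{ij}(t))_{i,j\in\LL}$ is a fixed matrix $\overline{W}$, with zero entries for distinct non-neighbors. This matrix is symmetric and stochastic, has a positive diagonal, and is irreducible by Assumption \ref{as:graph}. By the Perron--Frobenius theorem, its second largest singular value $\rho$ is less than one; we set $\rho=0$ if $|\LL|=1$. If a tuple $\mathbf{x}$ has mean $\bar x$, then so does $\overline{W}\mathbf{x}$, and the spectral theorem applied to each coordinate gives
\begin{equation}\label{eq:mix}
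\|\overline{W}\mathbf{x}-\bar x\|\leq\rho\|\mathbf{x}-\bar x\|.
\end{equation}

\section{Learning the Trusted Neighbors}\label{sec:learning}
This section bounds the number of updates made before the classification becomes permanently correct. Define
\[
\tau\triangleq\min\{k\geq0:\ \EE(t)\text{ occurs for no }t\geq T_0+k\},\qquad \min\emptyset\triangleq\infty.
\]
For $S\in\{\LL,\MM\}$, let $D_S\triangleq\sum_{i\in\LL}|\NN_i\cap S|$ and $q_S\triangleq e^{-2E_S^2}<1$.

\begin{lemma}\label{lem:tau}
Under Assumption \ref{as:trust},
\[
\Ex[\tau(\tau+1)]\leq B(T_0)\triangleq\frac{2D_{\LL}\,q_{\LL}^{T_0}}{(1-q_{\LL})^3}+\frac{2D_{\MM}\,q_{\MM}^{T_0}}{(1-q_{\MM})^3}.
\]
In particular, $\tau$ is finite almost surely.
\end{lemma}
\begin{proof}
Hoeffding's inequality \cite{Hoeffding} states that if $Y$ is a sum of $t$ independent $[0,1]$-valued variables and $a>0$, then $\Pr(Y-\Ex Y\geq ta)$ and $\Pr(Y-\Ex Y\leq-ta)$ are each at most $e^{-2ta^2}$. Taking $a=|E_S|$, agent $i$ misclassifies a given neighbor in $S$ at time $t$ with probability at most $q_S^t$. By the union bound,
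\begin{equation}\label{eq:union}
\Pr(\EE(t))\leq D_{\LL}q_{\LL}^t+D_{\MM}q_{\MM}^t.
\end{equation}
If $1\leq\tau<\infty$, then $\EE(T_0+\tau-1)$ occurs. If $\tau=\infty$, then infinitely many $\EE(t)$ occur. Hence, in all cases,
\[
\tau(\tau+1)\leq\sum_{k=0}^{\infty}(k+1)(k+2)\mathbf{1}_{\EE(T_0+k)}.
\]
Take expectations, and use \eqref{eq:union} and $\sum_{k\geq0}(k+1)(k+2)q^k=2/(1-q)^3$.
\end{proof}

\section{Asymptotic Convergence}\label{sec:asymptotic}
\subsection{A one-step inequality}
The next lemma holds for each realization of the trust values and of the attack. Denote
\[
K\triangleq G^2\Big(1+\frac{1}{1-\rho^2}\Big).
\]

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:graph}--\ref{as:cost} hold and let $0<\nu\leq\mu$. If $k\geq\tau$ and $0\leq\nu\gamma(k)\leq1$, then
\begin{equation}\label{eq:step}
V_{k+1}\leq(1-\nu\gamma(k))V_k+K\gamma^2(k).
\end{equation}
\end{lemma}
\begin{proof}
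Let $\mathbf{x}=(x_i(T_0+k))_{i\in\LL}$, with mean $\bar x\in\XX$, and let $\mathbf{c}=(c_i(T_0+k))_{i\in\LL}$. Since $k\geq\tau$, we have $\mathbf{c}=\overline{W}\mathbf{x}$. Write
\[
\gamma=\gamma(k),\qquad\theta=\nu\gamma,\qquad\kappa=1-\rho^2,\qquad s=\|\mathbf{c}-\bar x\|,\qquad U=\|\mathbf{c}-\xs\|^2.
\]

First consider the gradient step. Let $\mathbf{g}=(\nabla f_i(c_i))_{i\in\LL}$ and $\mathbf{g}^{\star}=(\nabla f_i(\xs))_{i\in\LL}$. The optimality of $\xs$ over $\XX$ gives $\langle\mathbf{g}^{\star},\bar x-\xs\rangle=\nabla f_{\LL}(\xs)^{\top}(\bar x-\xs)\geq0$. By strong convexity, this fact, and the Cauchy--Schwarz inequality, in that order,
\[
\langle\mathbf{g},\mathbf{c}-\xs\rangle\geq\nu U+\langle\mathbf{g}^{\star},\mathbf{c}-\xs\rangle
\geq\nu U+\langle\mathbf{g}^{\star},\mathbf{c}-\bar x\rangle\geq\nu U-Gs.
\]
The projection is nonexpansive and fixes $\xs$, so
\begin{equation}\label{eq:grad}
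V_{k+1}\leq\|\mathbf{c}-\xs-\gamma\mathbf{g}\|^2\leq(1-2\theta)U+2\gamma Gs+\gamma^2G^2.
\end{equation}

Now consider the averaging step. Both $\mathbf{x}$ and $\mathbf{c}$ have mean $\bar x$, so
\[
V_k=\|\bar x-\xs\|^2+\|\mathbf{x}-\bar x\|^2,\qquad U=\|\bar x-\xs\|^2+s^2.
\]
Thus $U\geq\kappa s^2$, and \eqref{eq:mix} gives $V_k-U\geq\kappa\|\mathbf{x}-\bar x\|^2\geq\kappa s^2$. Since $\theta\in[0,1]$,
\begin{equation}\label{eq:avg}
(1-2\theta)U=(1-\theta)V_k-\big[(1-\theta)(V_k-U)+\theta U\big]\leq(1-\theta)V_k-\kappa s^2.
\end{equation}
Substitute \eqref{eq:avg} into \eqref{eq:grad} and use $2\gamma Gs-\kappa s^2\leq\gamma^2G^2/\kappa$.
\end{proof}

\subsection{Convergence almost surely and in mean}
The following theorem contains \cite[Theorems 2 and 3]{YNGG}. Its case $r=2$ is the first assertion of \cite[Theorem 5]{YNGG}.

\begin{theorem}[Convergence to the optimal point]\label{thm:conv}
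Under Assumptions \ref{as:trust}--\ref{as:step}, for every $T_0\geq0$, all initial points in $\XX$, and every $i\in\LL$, we have $x_i(t)\to\xs$ almost surely, and $\Ex[\|x_i(t)-\xs\|^r]\to0$ for every $r>0$.
\end{theorem}
\begin{proof}
Fix a realization with $\tau<\infty$, and fix $\delta>0$. Since $\gamma(k)\to0$, there is $k_0\geq\tau$ such that $\mu\gamma(k)\leq1$ and $K\gamma(k)\leq\mu\delta$ for all $k\geq k_0$. For these $k$, Lemma \ref{lem:step} with $\nu=\mu$ gives $V_{k+1}-\delta\leq(1-\mu\gamma(k))(V_k-\delta)$. Therefore
\[
V_k-\delta\leq4\eta^2\exp\Big(-\mu\sum_{l=k_0}^{k-1}\gamma(l)\Big),
\]
and the right side tends to zero. As $\delta$ is arbitrary, $V_k\to0$. By Lemma \ref{lem:tau}, this holds almost surely. Since $\|x_i(t)-\xs\|\leq2\eta$, bounded convergence gives the second claim.
\end{proof}

\textit{Discussion:} Of Assumption \ref{as:step}, the proof uses only $0\leq\gamma(k)\to0$ and $\sum_k\gamma(k)=\infty$. Without malicious agents, square summability was already known to be unnecessary \cite{WR}.

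\section{Finite Time Analysis: Pathwise and Expected Rates}\label{sec:finite}
Let $\epsilon\in(0,1)$ and $\me\triangleq\mu(1-\epsilon)$. The rate in \cite{YNGG} is expressed through the function
\begin{align*}
\overline{h}_{\epsilon}(N)\triangleq{}&\frac{G^2N}{\me}\Big(1+\frac{4}{1-\rho}\Big)+\frac{2\eta G}{(1-\rho)^2}+\frac{4G^2}{\me(1-\rho)^3}\\
&+2\Big(\frac{\me}{\epsilon}+L\Big)\bigg[\frac{\eta(\eta\me+4G)}{\me(1-\rho)^2}+\frac{4G^2\ln\frac{N+2}{2}}{\me^2(1-\rho)^2}+\frac{4G(\eta\me+G)}{\me^2(1-\rho)^3}+\frac{G^2}{\me^2(1-\rho)^4}\bigg].
\end{align*}
We need only its first term. All the terms are nonnegative and $1-\rho^2\geq1-\rho$, so
\begin{equation}\label{eq:h}
KN/\me\leq\overline{h}_{\epsilon}(N).
\end{equation}
Inequality \eqref{eq:rate} below is the second assertion of \cite[Theorem 5]{YNGG}.

\begin{theorem}[Convergence rate]\label{thm:rate}
Let Assumptions \ref{as:trust}--\ref{as:cost} hold and let $\gamma(k)=\frac{2}{\me(k+2)}$ for $k\geq0$. For every $T_0\geq0$, all initial points in $\XX$, and every $N\geq1$, each realization satisfies
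\begin{equation}\label{eq:path}
V_N\leq\frac{4K}{\me^2(N+1)}+\frac{4\eta^2\,\tau(\tau+1)}{N(N+1)}.
\end{equation}
Consequently, for every $T\geq T_0$,
\begin{equation}\label{eq:rate}
\frac{1}{|\LL|}\sum_{i\in\LL}\Ex\big[\|x_i(T)-\xs\|^2\big]\leq\min\bigg\{4\eta^2,\ \frac{4\overline{h}_{\epsilon}(T-T_0)+C_{\MM}(T_0)}{\me(T-T_0)(T-T_0+1)}\bigg\},
\end{equation}
where $C_{\MM}(T_0)\triangleq4\me\eta^2B(T_0)$ is independent of $T$ and decays exponentially in $T_0$. At $T=T_0$ the fraction is read as $+\infty$.
\end{theorem}
\begin{proof}
If $N\leq\tau$, then \eqref{eq:path} follows from \eqref{eq:V}. Otherwise, apply Lemma \ref{lem:step} with $\nu=\me$, for which $\nu\gamma(k)=2/(k+2)\leq1$. Multiplying by $(k+1)(k+2)$ gives
\[
(k+1)(k+2)V_{k+1}\leq k(k+1)V_k+4K/\me^2,\qquad k\geq\tau.
\]
Summing over $k=\tau,\dots,N-1$ and using $V_{\tau}\leq4\eta^2$ proves \eqref{eq:path}. Taking expectations and applying Lemma \ref{lem:tau}, we obtain
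\begin{equation}\label{eq:sharp}
\Ex[V_N]\leq\frac{4KN/\me+C_{\MM}(T_0)}{\me N(N+1)}.
\end{equation}
With $N=T-T_0$, \eqref{eq:rate} follows from \eqref{eq:sharp}, \eqref{eq:h}, and \eqref{eq:V}.
\end{proof}

\textit{Discussion:} The bound \eqref{eq:sharp} is stronger than \eqref{eq:rate}. It contains no logarithm and no $L$, and it depends on the spectral gap only through $(1-\rho^2)^{-1}$, whereas $\overline{h}_{\epsilon}$ contains $(1-\rho)^{-4}$. The constant $C_{\MM}(T_0)$ constructed in \cite{YNGG} is a sum of nonnegative terms, two of which add up to $12\me\eta^2B(T_0)$, so ours is at most one third of it. Also, \eqref{eq:path} shows that $\limsup_{N}NV_N\leq4K/\me^2$ almost surely.

One obstacle noted in \cite{YNGG} is that the weights and the iterates are correlated. It does not arise here, because the only random quantity on the right side of \eqref{eq:path} is $\tau$, which depends on the trust observations alone. We never condition on $\tau$, so it does not matter that $\tau$ need not be a stopping time.

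\section{Conclusions}\label{sec:conclusions}
This work derives the main guarantees for the trust-based method of \cite{YNGG} from two facts. Once the neighbors are classified correctly, the squared error obeys a scalar recursion of the same form as in the centralized projected subgradient method. The time needed to reach that state has a second moment that decays exponentially with the observation window. The network enters the rate only through the constant $K$, and the attack only through this moment.

\appendix[The rate bound via the correct classification time]
Besides its main theorem, \cite{YNGG} states another rate bound for the stepsize of Theorem \ref{thm:rate}. With $p_e(m)\triangleq\sum_{S\in\{\LL,\MM\}}D_Sq_S^m/(1-q_S)$, \cite[Theorem 4]{YNGG} asserts that, for $T_0\leq m<T$,
\begin{equation}\label{eq:claimed}
\Ex[V_{T-T_0}]\leq\frac{4\overline{h}_{\epsilon}(T-m)}{\me(T-m)(T-m+1)}+4\eta^2p_e(m).
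\end{equation}
Its proof treats the iterations after the last misclassification as a new run of the method without malicious agents. The stepsize, however, does not restart at that time, and the bound has to be modified. The main theorem of \cite{YNGG} does not rely on \eqref{eq:claimed}.

\begin{proposition}
In the setting of Theorem \ref{thm:rate}, for $T_0\leq m<T$ and $N=T-T_0$,
\begin{equation}\label{eq:corrected}
\Ex[V_N]\leq\frac{4K}{\me^2(N+1)}+4\eta^2\frac{(m-T_0)(m-T_0+1)}{N(N+1)}+4\eta^2p_e(m).
\end{equation}
In particular, \eqref{eq:claimed} holds for $m=T_0$. For $m>T_0$ it can fail.
\end{proposition}
\begin{proof}
Summing \eqref{eq:union} over $t\geq m$ gives $\Pr(\tau>m-T_0)\leq p_e(m)$. Using \eqref{eq:V} on this event and \eqref{eq:path} on its complement proves \eqref{eq:corrected}. The case $m=T_0$ of \eqref{eq:claimed} then follows from \eqref{eq:h}.

For a counterexample, take $\LL=\{1,2\}$ and $\MM=\{3\}$, with edges $\{1,2\}$ and $\{1,3\}$. Let $\XX=[0,1]$, $f_1(x)=f_2(x)=x^2/2$, $T_0=0$, and $\epsilon=1/2$. Then $\xs=0$, $\eta=G=\mu=L=1$, $\rho=1/2$, and $\gamma(t)=4/(t+2)$. Let $\alpha_{12}(t)=\alpha_{21}(t)=1$. For an integer $n\geq5$, let the $\alpha_{13}(t)$ be independent Bernoulli variables with mean $\frac12-n^{-1/2}$. Agent 3 always sends $x_3=1$ and $d_3=2$.

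Put $u(t)=x_1(t)+x_2(t)$. We always have $w_{12}(t)=w_{21}(t)$, and the projection is inactive for $t\geq2$, so
\[
u(t+1)=\frac{t-2}{t+2}\big[u(t)+w_{13}(t)(1-x_1(t))\big],\qquad t\geq2.
\]
The bracket is always at least $u(t)$. If $\beta_{13}(n)\geq0$, then $w_{13}(n)=1/6$, and the bracket at time $n$ is at least $1/6$. On this event, for $T>n$,
\[
u(T)\geq\frac16\prod_{t=n}^{T-1}\frac{t-2}{t+2}=\frac16\cdot\frac{(n-2)(n-1)n(n+1)}{(T-2)(T-1)T(T+1)}.
\]
The sum $\beta_{13}(n)$ has bounded independent terms, mean $-\sqrt n$, and variance $n/4-1$. By the Lindeberg central limit theorem, $\Pr(\beta_{13}(n)\geq0)$ tends to $\Pr(Z\geq2)>0$, where $Z$ is standard normal.

Choose $m=n\lceil\ln n\rceil$ and $T=2m$. Since $V_T\geq u(T)^2/4$, there is a constant $b>0$ such that $\Ex[V_T]\geq b(\ln n)^{-8}$ for all large $n$. On the other hand, the function $\overline{h}_{\epsilon}$ grows linearly and does not depend on $n$. Moreover, $q_{\LL}=e^{-1/2}$, $q_{\MM}^m=e^{-2m/n}\leq n^{-2}$, and $1-q_{\MM}\geq1/n$. Hence the right side of \eqref{eq:claimed} is $O(1/n)$, and \eqref{eq:claimed} fails for large $n$.
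\end{proof}

\end{document}
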